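# Second Order Gain of Presmoothed Kaplan-Meier and Nelson-Aalen Estimators With and Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Presmoothing replaces the censoring indicators in the Kaplan-Meier and Nelson-Aalen estimators by fitted values. For the Nadaraya-Watson fit, a gain of order $n^{-4/3}$ in mean squared error is known for a linear approximation of the estimators. We expand the mean squared error of the estimators themselves, for nonrandom bandwidths, assuming a positive density of the observed times and one continuous derivative. The expansion confirms the gain under the original conditions and reveals two further costs.

We then construct a data-driven presmoother that needs no smoothness. For arbitrary continuous lifetime and censoring distributions, $n^2$ times its gain in mean integrated squared error tends to infinity. The integrating measure need only be dominated by the law of the observed times, avoid the ends of that law, and charge the set where both censoring and failure are possible.

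Over Hölder classes of order $\beta$ for the conditional probability of uncensoring on the quantile scale, the same estimators gain at least a constant times $n^{-(2\beta+2)/(2\beta+1)}$. This requires a kernel with enough vanishing moments, but no knowledge of $\beta$. No estimator can guarantee a gain of larger order over such a class of sufficiently large radius.

**Abbreviated Title:** Second order gain of presmoothing.

**Key words and phrases:** Adaptation, censored data, deficiency, kernel smoothing, Stein shrinkage.

## 1 Presmoothing under random censorship

Consider iid positive lifetimes $Y_1,\dots,Y_n$ and, independently of them, iid positive censoring times $C_1,\dots,C_n$, with continuous distribution functions $F$ and $G$. The data are $Z_i=(T_i,\delta_i)$, where $T_i=Y_i\wedge C_i$ and $\delta_i=1\{Y_i\le C_i\}$. Write $H$ for the distribution function of $T_1$, $H_n$ for its empirical version, and

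$$S=1-H,\qquad p(t)=P(\delta_1=1\mid T_1=t),\qquad \sigma^2=p(1-p).$$

The cumulative hazard of $F$ is $\Lambda_F(t)=\int_0^t pS^{-1}dH$.

Let $\delta_{[i]}$ be the indicator attached to the order statistic $T_{(i)}$, and put $a_i=1/(n-i+1)$. The Nelson-Aalen and Kaplan-Meier estimators are

$$\Lambda_n^{NA}(t)=\sum_{T_{(i)}\le t}a_i\delta_{[i]},\qquad 1-F_n^{KM}(t)=\prod_{T_{(i)}\le t}(1-a_i\delta_{[i]}).\tag{1}$$

Dikta (1998) replaced the indicators by a parametric fit of $p$. Cao, López-de-Ullibarri, Janssen and Veraverbeke (2005) used the Nadaraya-Watson fit

$$\hat p(s)=\frac{\sum_jK_b(s-T_j)\delta_j}{\sum_jK_b(s-T_j)},\qquad K_b(u)=b^{-1}K(u/b).$$

Their estimators $\Lambda_n^P$ and $F_n^P$ are given by (1) with $\hat p(T_{(i)})$ in place of $\delta_{[i]}$. We leave an indicator unchanged if the denominator vanishes.

Cao et al. assume that $p$ and $H$ have five derivatives and that $p=1$ near the origin. They show that $\Lambda_n^P(t)$ is an iid average up to $o_P(n^{-1/2})$, and that this average improves on $\Lambda_n^{NA}(t)$ by an amount of order $n^{-4/3}$ in mean squared error (MSE). They leave open whether the estimator itself does so. A Cauchy-Schwarz argument would require a remainder of order $o(n^{-5/6})$ in $L^2$.

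Later work covers density estimation (Cao and Jácome (2004)), almost sure representations (Jácome and Cao (2007)), other fits of $p$ (Jácome, Gijbels and Cao (2008)) and computation (López-de-Ullibarri and Jácome (2013)). To our knowledge it does not settle this question.

Second order gains can also be had by convolving the classical estimator with a kernel. See Reiss (1981) and Falk (1983) for complete data, and Golubev and Levit (1996) for the minimax theory. Berg and Politis (2009) obtain a deficiency of order $n^{2\beta/(2\beta+1)}$ under a Fourier smoothness condition of order $\beta$ on the density, and extend the underlying bias bound to censored data. These results require $F$ to be smooth.

We obtain the following.

(i) The MSE of $\Lambda_n^P(t)$ and of $F_n^P(t)$ is expanded to second order, for nonrandom bandwidths, when $p$ and the positive density of $H$ are continuously differentiable. This answers the question of Cao et al.

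(ii) For a new data-driven presmoother, the deficiency of both classical estimators in integrated risk tends to infinity. Neither $F$ nor $G$ needs a density, and $p$ may be discontinuous everywhere. The only conditions on the model are (W.1) and (P.2) below.

(iii) With a kernel of sufficiently high order, the same presmoother attains the best possible order of gain over Hölder classes for $p\circ H^{-1}$, without knowing the smoothness. Under the conditions of Cao et al. and (P.2), its gain is at least of order $n^{-12/11}$, rather than $n^{-4/3}$.

Sections 2, 3 and 4 present (i), (ii) and (iii), respectively. The auxiliary lemmas and all proofs are in Section 5.

## 2 Mean squared error of the kernel presmoothed estimators

This section uses the following conditions, for some $t_0$ with $H(t_0)<1$.

On the kernel:

(K.1) $K$ is an even probability density vanishing outside $[-1,1]$. It is absolutely continuous on $\mathbb R$ and $K'$ has bounded variation.

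On the conditional probability of uncensoring:

(P.1) $p$ is continuously differentiable on $[0,t_0]$.

On the distribution of the observed times:

(H.1) $H$ has a positive, continuously differentiable density $h$ on $[0,t_0]$.

On the bandwidth:

(B.1) $b$ is nonrandom, $b\to0$ and $nb/\log n\to\infty$.

### 2.1 Presmoothed Nelson-Aalen estimator

With $\mathbb K(x)=\int_{-\infty}^xK$, define

$$d_K=\int x^2K(x)dx,\qquad e_K=\int xK(x)\mathbb K(x)dx=\int_0^1\mathbb K(1-\mathbb K),\qquad r_K=\int(K-K*K)^2,$$

$$c_K=\int_0^\infty\Big(\int_0^\infty\frac{K(y-x)}{\mathbb K(y)}dy-1\Big)^2dx,$$

$$m_K=\frac12\int_0^\infty\!\!\int_0^\infty K(x-y)(x-y)\Big(\frac1{\mathbb K(y)}-\frac1{\mathbb K(x)}\Big)dx\,dy.$$

Further, let $q=\sigma^2h/S^2$, $\nu(t)=\int_0^t\sigma^2(s)S^{-2}(s)ds$ and

$$\alpha(t)=\frac12\Big\{\frac{p'(t)h(t)}{S(t)}+\int_0^tp'\Big(\frac{h'}S-\frac{h^2}{S^2}\Big)\Big\},\qquad \alpha_K(t)=d_K\alpha(t)+m_Kp'(0)h(0).$$

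The second order term and its size are

$$\Psi_n(t)=\frac{r_K\nu(t)}{n^2b}-\{2e_Kq(t)-c_Kq(0)\}\frac bn+\alpha_K^2(t)b^4,\qquad \rho_n=\frac1{n^2b}+\frac bn+b^4.$$

**Theorem 1** *Assume (K.1), (P.1), (H.1) and (B.1). Then, uniformly for $t$ in compact subsets of $(0,t_0)$,*

$$MSE(\Lambda_n^P(t))-MSE(\Lambda_n^{NA}(t))=\Psi_n(t)+o(\rho_n),$$

*and $E(\Lambda_n^P(t)-\Lambda_n^{NA}(t))^2=O(\rho_n)$.*

In particular, for $b=n^{-x}$ the two estimators differ by $o_P(n^{-1/2})$ whenever $1/4<x<1$. The range in Cao et al. is $1/4<x<1/2$.

**Remark 2** Cao et al. assume $p=1$ on some $[0,\varepsilon]$, but require $h>0$ only on $[\varepsilon/2,t_0]$. Their setting is covered for $\varepsilon<t<t_0$. Indeed, choose $\tilde H$ satisfying (H.1) and equal to $H$ beyond $\varepsilon/2$, and apply $\tilde H^{-1}\circ H$ to the observations below $\varepsilon/2$. For $b<\varepsilon/4$ this changes neither the estimators at $t$ nor their targets.

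In this setting $q(0)=p'(0)=0$. If $q(t)\alpha(t)\ne0$, their bandwidth $b=\{e_Kq(t)/(2d_K^2\alpha^2(t)n)\}^{1/3}$ therefore gives

$$MSE(\Lambda_n^{NA}(t))-MSE(\Lambda_n^P(t))\sim\frac3{2^{4/3}}\Big(\frac{e_K^4q^4(t)}{d_K^2\alpha^2(t)}\Big)^{1/3}n^{-4/3}.$$

**Remark 3** Suppose $q(t)\alpha_K(t)\neq0$. The first term of $\Psi_n$, which the linear approximation does not see, makes presmoothing harmful when $nb^2\to0$. The term in $q(0)$ is a boundary cost, and $c_K>0$ because the inner integral defining it equals $\log2$ at $x=0$. If $c_Kq(0)>2e_Kq(t)$, every bandwidth satisfying (B.1) eventually increases the MSE. So the condition on $p$ near the origin cannot simply be dropped. In no case can such a bandwidth gain more than $O(n^{-4/3})$.

### 2.2 Presmoothed Kaplan-Meier estimator

**Theorem 4** *Under the conditions of Theorem 1, and with the same uniformity,*

$$MSE(F_n^P(t))-MSE(F_n^{KM}(t))=(1-F(t))^2\Psi_n(t)+o(\rho_n).$$

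Remarks 2 and 3 carry over, with the factor $(1-F(t))^2$.

## 3 Data-driven presmoothing: a gain without smoothness

We now drop all the conditions of Section 2. Fix a known probability measure $W$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(W)$. The scaled gains in mean integrated squared error of estimators $\tilde\Lambda$ and $\tilde F$ are

$$\mathcal D_n(\tilde\Lambda)=n^2E\{\|\Lambda_n^{NA}-\Lambda_F\|^2-\|\tilde\Lambda-\Lambda_F\|^2\},$$

$$\mathcal D_n(\tilde F)=n^2E\{\|F_n^{KM}-F\|^2-\|\tilde F-F\|^2\}.$$

The classical risks have the form $\mathrm{const}/n+O(n^{-2})$ (Lemma 10). Thus $\mathcal D_n$ measures the number of additional observations that the classical estimator needs, which is its deficiency in the sense of Hodges and Lehmann (1970).

On the kernel:

(K.2) $K$ is bounded and even, vanishes outside $[-1,1]$, and satisfies $\int K=1$ and $\mu=\int_0^1xK(x)dx>0$.

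On the weight:

(W.1) $W\ll H$, and $W$ is concentrated on an interval $[t_1,t_2]$ with $H(t_1)>0$ and $H(t_2)<1$.

On the conditional probability of uncensoring:

(P.2) $v=\int\sigma^2dW>0$.

If $W$ is equivalent to $H$ on $[t_1,t_2]$, condition (P.2) says that $F$ and $G$ are not mutually singular there. In the excluded case $\delta_i=p(T_i)$ on that interval, so the indicators contain no noise to remove.

Let $\mathcal K_n$ be the set of powers of two in $[1,n/\log n]$. Sums over $k$ and $l$ run over this set. Extend the indicators by reflection: $\delta_{[1-i]}=\delta_{[i]}$ and $\delta_{[n+i]}=\delta_{[n+1-i]}$. We smooth them on the scale of ranks, as in Yang (1981) and Stute (1984):

$$\hat p_{k,i}=\sum_{|j|\le k}\kappa_{k,j}\delta_{[i+j]},\qquad\kappa_{k,j}=\int_{(j-1/2)/k}^{(j+1/2)/k}K.$$

With $N(t)$ the number of observations not exceeding $t$, put

$$V_k(m)=\sum_{i=1}^m(\hat p_{k,i}-\delta_{[i]}),\qquad d_k(t)=\frac{nV_k(N(t))}{n-N(t)+1}.$$

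Let $\bar\delta_k(t)$ be the mean of $\delta_{[i]}$ over $N(t)-k<i\le N(t)+k$. The scales are weighted by

$$\hat v_k=\int\bar\delta_k(1-\bar\delta_k)dW,\quad Q_k=1+\frac{\|d_k\|^2}k,\quad\omega_k=\frac{kQ_k^{-2}}{\sum_llQ_l^{-2}},\quad\theta_k=\frac{\mu\hat v_k\omega_k}{Q_k}.\tag{2}$$

The factor $\mu\hat v_k/Q_k$ is of the type introduced by James and Stein (1961). Mixing several shrinkage rules with data-dependent weights is an idea of George (1986).

The presmoothed indicators are

$$p_i^*=\delta_{[i]}+\sum_k\theta_k\Big\{\hat p_{k,i}-\delta_{[i]}+\frac{V_k(i-1)}{n-i+2}\Big\}.$$

The last term makes the sum below telescope, so that smoothing bias does not accumulate over time. We define

$$\Lambda_n^*(t)=\sum_{T_{(i)}\le t}a_ip_i^*=\Lambda_n^{NA}(t)+\frac1n\sum_k\theta_kd_k(t)\tag{3}$$

and, using the product form of Dikta (1998),

$$1-F_n^*(t)=\min\Big\{1,\prod_{T_{(i)}\le t,\ i<n}(1-a_i)^{p_i^*}\Big\}.\tag{4}$$

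**Theorem 5** *Assume (K.2). For all continuous $F$ and $G$ satisfying (W.1) and (P.2),*

$$\mathcal D_n(\Lambda_n^*)\to\infty\qquad\text{and}\qquad\mathcal D_n(F_n^*)\to\infty.$$

**Remark 6** The $p_i^*$ need not lie in $[0,1]$. Projecting either estimator in $L^2(W)$ onto the nondecreasing functions restores monotonicity and cannot increase its loss. Hence Theorems 5 and 7 also hold for the projections. The constants in (2) were chosen for the proof, and we make no claim about small samples.

## 4 Optimal order of the gain

In this section $W$ has a bounded Lebesgue density on $[t_1,t_2]\subset(0,\infty)$. For $\beta>0$, let $r$ be the largest integer strictly below $\beta$. The $\beta$-Hölder norm of a function is the sum of the supremum norms of its derivatives of orders $0,\dots,r$ and the $(\beta-r)$-Hölder constant of the $r$-th derivative.

Let $\mathcal P(\beta,L)$ consist of all pairs of continuous distributions $(F,G)$ such that

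- $H(t_1)\ge1/L$, $H(t_2)\le1-1/L$, $dW/dH\le L$ and $v\ge1/L$;
- $p\circ H^{-1}$ has $\beta$-Hölder norm at most $L$ on the $1/(2L)$-neighbourhood of $[H(t_1),H(t_2)]$.

No smoothness is imposed on $F$, $G$ or $H$.

**Theorem 7** *Assume (K.2) and $\int x^jK(x)dx=0$ for $j=1,\dots,\ell$. For every $0<\beta\le\ell$ and every $L$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and all $(F,G)\in\mathcal P(\beta,L)$,*

$$\min\{\mathcal D_n(\Lambda_n^*),\mathcal D_n(F_n^*)\}\ge c\,n^{2\beta/(2\beta+1)}.$$

Such kernels exist for every $\ell$, since $1,x,x^2,x^4,\dots$ are linearly independent on $[0,1]$. The next result shows that no method, whether based on presmoothing or not, can guarantee a larger order.

**Theorem 8** *For every $\beta>0$ there are $L_0$ and $C$, depending on $\beta$ and $W$, such that for all $L\ge L_0$, all $n$ and all estimators $\tilde\Lambda$ and $\tilde F$,*

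$$\inf_{\mathcal P(\beta,L)}\mathcal D_n(\tilde\Lambda)\le Cn^{2\beta/(2\beta+1)},\qquad\inf_{\mathcal P(\beta,L)}\mathcal D_n(\tilde F)\le Cn^{2\beta/(2\beta+1)}.$$

**Remark 9** The unscaled gain in Theorem 7 is at least $cn^{-(2\beta+2)/(2\beta+1)}$. The order $n^{-4/3}$ is thus reached as soon as $p\circ H^{-1}$ is Lipschitz. A model satisfying (P.2) and the conditions of Cao et al. on $p$, $H$ and the weight belongs to some $\mathcal P(5,L)$. For such a model, $\ell=5$ gives $n^{-12/11}$.

## 5 Proofs

The letters $c$ and $C$ denote positive constants, and $\|\cdot\|_r$ is the norm of $L^r(P)$. An event is *negligible* if its probability is $O(n^{-r})$ for every $r$. Our estimators are bounded by a power of $n$, so negligible events will be discarded from expectations without further comment.

### 5.1 Auxiliary results for the classical estimators

If $I_0$ is an interval with $nH(I_0)\le m$, then

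$$P\Big(\sup_{I\subset I_0}n|(H_n-H)(I)|>x\Big)\le C\exp\{-cx^2/(m+x)\},\tag{5}$$

where the supremum is over intervals. This follows from Bernstein's inequality for the number of points in $I_0$ and, given that number, the Dvoretzky-Kiefer-Wolfowitz inequality.

Put $\gamma(t)=\int_0^tpS^{-2}dH$ and

$$\xi_t(x,\delta)=\frac{\delta1\{x\le t\}}{S(x)}-\gamma(x\wedge t),\qquad\bar\xi_t=\frac1n\sum_{i=1}^n\xi_t(Z_i).$$

For $H(t)<1$ the variable $\xi_t(Z_1)$ is bounded and centred.

**Lemma 10** *Let $H(t)\le1-a$ with $a>0$. The following hold, with constants depending only on $a$ and, in (iii), on $C_0$.*

*(i) $MSE(\Lambda_n^{NA}(t))=\gamma(t)/n+O(n^{-2})$ and $MSE(F_n^{KM}(t))=(1-F(t))^2\gamma(t)/n+O(n^{-2})$.*

*(ii) For any square integrable $D$,*

$$MSE(\Lambda_n^{NA}(t)+D)-MSE(\Lambda_n^{NA}(t))=E(D^2+2D\bar\xi_t)+O(\|D\|_2/n).$$

*(iii) If $|D|\le C_0$ and $1-\tilde F=(1-F_n^{KM}(t))e^{-D}$, then*

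$$MSE(\tilde F)-MSE(F_n^{KM}(t))=(1-F(t))^2E(D^2+2D\bar\xi_t)+O(\|D\|_2/n+E|D|^3).$$

**Proof.** Let $R(s)=\#\{i:T_i\ge s\}$ and $M(s)=\sum_i\delta_i1\{T_i\le s\}-\int_0^sR\,d\Lambda_F$. We use two facts from Gill (1980). First, $M$ is a martingale with predictable variation $\int R\,d\Lambda_F$. Second, on $\{R(t)>0\}$, the errors $\Lambda_n^{NA}(t)-\Lambda_F(t)$ and $(F_n^{KM}(t)-F(t))/(1-F(t))$ equal

$$\int_0^tU\,1\{R>0\}R^{-1}dM,\tag{6}$$

with $U=1$ and $U(s)=(1-F_n^{KM}(s-))/(1-F(s))$, respectively.

The event $\{R(t)<na/2\}$ is negligible and $U$ is bounded. The integral (6) is centred, and its second moment is $E\int_0^tU^21\{R>0\}R^{-1}d\Lambda_F=O(1/n)$. Hence $E(U(s)-1)$ and $E(U(s)-1)^2$ are $O(1/n)$ for $s\le t$. A Taylor expansion of $U^2/(R/n)$ at $(U,R/n)=(1,S)$ now gives (i).

Since $\bar\xi_t=\int_0^t(nS)^{-1}dM$, the difference between (6) and $\bar\xi_t$ has second moment

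$$E\int_0^t1\{R>0\}\Big(\frac UR-\frac1{nS}\Big)^2R\,d\Lambda_F=O(n^{-2}).$$

This gives (ii).

Let $e_n=F_n^{KM}(t)-F(t)$. The difference $e_n-(1-F(t))\bar\xi_t$ is bounded and is $O(1/n)$ in $L^2$, so $Ee_n^4=O(n^{-2})$. Finally,

$$(\tilde F-F(t))^2-e_n^2=(1-F(t))^2D^2+2(1-F(t))De_n+O(|D|^3+|D|e_n^2),$$

and (iii) follows from the Cauchy-Schwarz inequality. ∎

### 5.2 Proofs of the results of Section 2

All estimates below are uniform for $t$ in a compact subset of $(0,t_0)$.

**Proof of Theorem 1.** Put $h=0$ on the negative axis, and define

$$\hat h=K_b*dH_n,\quad h_b=K_b*h,\quad\hat S(s)=1-H_n(s-),\quad\hat w=\frac1{\hat S\hat h},\quad w_b=\frac1{Sh_b},\quad w=\frac1{Sh}.$$

Let

$$\Omega(x)=\sup|H_n-H|+b^{-1}\sup_{I\subset[x-2b,x+2b]}|(H_n-H)(I)|.$$

By (5), $E[\Omega(T_1)^r\mid T_1=x]=O((nb)^{-r/2})$ for every $r\ge1$, uniformly in $x\le t+b$. By (5) and a covering with $O(1/b)$ intervals, the event

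$$\mathcal G=\Big\{\sup_{x\le t+b}\Omega(x)\le(\log n/(nb))^{1/4}\Big\}$$

has negligible complement. Pathwise estimates below are made on $\mathcal G$, and their error terms are nonrandom unless they display $\Omega$.

We repeatedly use the following fact. If $f$ vanishes outside $[x-2b,x+2b]$, then

$$\Big|\int f\,d(H_n-H)\Big|\le b\,\Omega(x)\,TV(f),\tag{7}$$

where $TV$ is total variation. In particular, $\hat w(s)=w_b(s)+O(\Omega(s))$ on $[0,t]$.

Write $D=\Lambda_n^P(t)-\Lambda_n^{NA}(t)=n^{-1}\sum_j\Delta(T_j)\delta_j$, where on $\mathcal G$

$$\Delta(u)=\int_0^tK_b(s-u)\hat w(s)dH_n(s)-\frac{1\{u\le t\}}{\hat S(u)}.$$

For any function $f$,

$$\int f\Delta\,dH_n=\int_0^t\hat m_f\hat w\,dH_n,\qquad\hat m_f(s)=\int K_b(s-u)(f(u)-f(s))dH_n(u).\tag{8}$$

Let $B=\int p\Delta\,dH_n$ and $g=\sigma^21_{[0,t]}/S$. Conditioning on the $T_i$ gives

$$ED^2=EB^2+\frac1nE\int\sigma^2\Delta^2dH_n,\qquad ED\bar\xi_t=\mathrm{Cov}(B,\bar\xi_t)+\frac1nE\int g\Delta\,dH_n.\tag{9}$$

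By (7), the symmetry of $K$ and the continuity of $p'$ and $h$,

$$\hat m_p=O(b)\ \text{ on }[0,b],\qquad\hat m_p=o(b)\ \text{ on }[b,t].\tag{10}$$

*The term $\int g\Delta\,dH_n$.* The bounds (10) also hold for $\hat m_g$ up to $t-b$. On $[t-b,t]$,

$$\hat m_g(s)=-g(t)h(t)\{1-\mathbb K((t-s)/b)\}+o(1).$$

Therefore (7) and (8) give

$$\int g\Delta\,dH_n=-bq(t)\int_0^1(1-\mathbb K)+o(b).\tag{11}$$

*The variance of $B$.* Let a superscript $-$ indicate that the mass $1/n$ at $x=T_n$ has been removed from $H_n$. Then $B^-$ does not depend on $T_n$, and

$$B-B^-=\frac{\hat m_p(x)\hat w(x)1\{x\le t\}}n+\frac1n\int_0^tK_b(s-x)(p(x)-p(s))\hat w(s)dH_n(s)+\int_0^t\hat m_p^-(\hat w-\hat w^-)dH_n^-.$$

Here $|\hat m_p-\hat m_p^-|\le C/n$ and $|\hat w(s)-\hat w^-(s)|\le C(1+K_b(s-x))/n$. All three terms are thus $O(b/n)$.

They are $o(b/n)$ unless $x$ is within $2b$ of $0$ or $t$. For the first and third terms this follows from (10). The second term equals $-w(x)\hat m_p(x)/n+o(b/n)$ for $2b\le x\le t-b$, and vanishes for $x>t+b$. The inequality of Efron and Stein (1981) gives

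$$\mathrm{Var}(B)\le nE(B-B^-)^2=o(b^2/n),\qquad\text{so that}\qquad\mathrm{Cov}(B,\bar\xi_t)=o(b/n).\tag{12}$$

*The mean of $B$.* By (10) and the moment bound for $\Omega$, replacing $\hat w$ by $w_b$ in (8) changes $EB$ by $o(b)(nb)^{-1/2}$. Hence $EB=(1-1/n)B_0+o(\sqrt{b/n})$, where

$$B_0=\int_0^t\!\!\int_0^\infty K_b(s-u)(p(u)-p(s))w_b(s)h(u)h(s)\,du\,ds.$$

The region $u>t$ contributes $\frac12d_Kb^2p'(t)h(t)/S(t)+o(b^2)$. After symmetrization, the remaining region contributes

$$\frac12\int_0^t\!\!\int_0^tK_b(s-u)(p(u)-p(s))(w_b(s)-w_b(u))h(u)h(s)\,du\,ds.$$

Since $w_b'\to w'$ uniformly on $[b,t]$, the part with $s\wedge u\ge b$ equals $-\frac12d_Kb^2\int_0^tp'w'h^2+o(b^2)$. On $[0,2b]$ we have $w_b(s)=1/\{h(0)\mathbb K(s/b)\}+o(1)$, so the part with $s\wedge u<b$ equals $m_Kp'(0)h(0)b^2+o(b^2)$.

As $-w'h^2=h'/S-h^2/S^2$, we find $B_0=\alpha_K(t)b^2+o(b^2)$. Together with (12), this yields

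$$EB^2=\alpha_K^2(t)b^4+o(\rho_n).\tag{13}$$

*The term $\int\sigma^2\Delta^2dH_n$.* We have $\Delta(u)=0$ for $u>t+b$. By (7),

$$\Delta(u)=\int_0^\infty\frac{K(y-u/b)}{\mathbb K(y)}dy-1+o(1)\qquad(0\le u\le2b),$$

$$\Delta(u)=\frac{\mathbb K((t-u)/b)-1\{u\le t\}}{S(t)}+o(1)\qquad(|u-t|\le b).$$

For $2b<u<t-b$,

$$\hat S(u)\Delta(u)=\int\frac{K_b(s-u)}{\hat h(s)}\{dH_n(s)-\hat h(s)ds\}+O(b).$$

Applying (7) to $K_b$ and its derivative shows that $1/\hat h-1/h(u)$ has supremum and total variation $O(\Omega(u)+b)$ on $[u-b,u+b]$. The signed measure in braces gives mass $O(b(\Omega(u)+b))$ to every subinterval. We may therefore replace the denominator by $h(u)$ at a cost $O((\Omega(u)+b)^2)$, which leaves

$$\hat S(u)\Delta(u)=\frac1{h(u)}\int(K-K*K)_b(u-y)dH_n(y)+O(b+\Omega(u)^2).$$

Given $T_1=u$, this integral has mean $O(b+1/(nb))$ and variance $(r_Kh(u)+o(1))/(nb)$. Thus

$$E[\Delta(T_1)^21_{\mathcal G}\mid T_1=u]=\frac{r_K}{nb\,h(u)S^2(u)}+o\Big(b+\frac1{nb}\Big).$$

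Adding the three regions,

$$\frac1nE\int\sigma^2\Delta^2dH_n=\frac{r_K\nu(t)}{n^2b}+\frac bn\Big\{c_Kq(0)+2q(t)\int_0^1(1-\mathbb K)^2\Big\}+o(\rho_n).\tag{14}$$

Equations (9) and (11)–(14) give $ED^2=O(\rho_n)$ and $E(D^2+2D\bar\xi_t)=\Psi_n(t)+o(\rho_n)$. Since $\rho_n\ge n^{-3/2}$, we have $\|D\|_2/n=o(\rho_n)$. Lemma 10(ii) completes the proof. ∎

**Proof of Theorem 4.** On $\mathcal G$ we have $1-F_n^P(t)=(1-F_n^{KM}(t))e^{-\tilde D}$, where

$$\tilde D=D+\frac12\sum_{T_{(i)}\le t}a_i^2\{\hat p(T_{(i)})^2-\delta_{[i]}\}+O(n^{-2})$$

is bounded. Put $\tilde D=0$ off $\mathcal G$.

Given the $T_i$, on $\mathcal G$, the fit $\hat p(s)$ has bias $O(b)$ and variance $O(1/(nb))$, uniformly for $s\le t$. Hence the bounded variable $n(\tilde D-D)1_{\mathcal G}$ converges in $L^2$ to the constant $-\frac12\int_0^t\sigma^2S^{-2}dH$. Since $E\bar\xi_t=0$,

$$E(\tilde D^2+2\tilde D\bar\xi_t)=E(D^2+2D\bar\xi_t)+O(\sqrt{\rho_n}/n)+o(n^{-3/2})=\Psi_n(t)+o(\rho_n).$$

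On $\mathcal G$ we also have $B=O(b)$ and $\int\Delta^2dH_n=o(1)$. The first bound gives $E|B|^3=o(\rho_n)$. The second, with Hoeffding's inequality given the $T_i$, gives $E|D-B|^3=o(n^{-3/2})$. So $E|\tilde D|^3=o(\rho_n)$, and Lemma 10(iii) applies. ∎

### 5.3 Auxiliary results for the data-driven estimators

The main task is to evaluate the cross term in Lemma 10 when the weights $\theta_k$ are random. We do so by adding one observation to the sample. This step takes the place of the integration by parts in Stein (1981).

**Reduction.** Almost surely, $T_i\le t$ if and only if $H(T_i)\le H(t)$. We may therefore replace $T_i$ by $H(T_i)$, $p$ by $p\circ H^{-1}$ and $W$ by its image under $H$. From now on $H$ is uniform on $(0,1)$, and $W$ is absolutely continuous and concentrated on some $[a,1-a]$ with $a>0$. Constants depend only on $K$, $a$ and a lower bound for $v$, and also on $\beta$ and $L$ where smoothness is used.

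**The reduced sample.** In this subsection and the next, $N$ counts only the observations $Z_1,\dots,Z_{n-1}$. The event

$$\mathcal G=\{\sup_{0\le u\le1}|N(u)/n-u|\le a/4\}$$

has negligible complement. For large $n$, on $\mathcal G$, every $t\in[a,1-a]$ has more than $n/\log n$ of these observations on each side. Label them

$$\dots<X_{-2}<X_{-1}\le t<X_1<X_2<\dots,$$

and let $\delta_j'$ be the indicator attached to $X_j$. Put $I_k(t)=(X_{-k},X_k)$.

Write $\kappa_i=\kappa_{k,i}$, $\psi(x)=\int_x^1K$ and $\psi_j=\psi((j-1/2)/k)=\sum_{i\ge j}\kappa_i$. Comparing increments in $m$ shows that

$$V_k(m)=\sum_{j=1}^k\psi_j(\delta_{[m+j]}-\delta_{[m+1-j]}).$$

In particular $|V_k(m)|\le Ck$. For the reduced sample we accordingly set

$$V_k=\sum_{j=1}^k\psi_j(\delta_j'-\delta_{-j}'),\qquad d_k(t)=\frac{nV_k}{n-N(t)+1}.\tag{15}$$

The quantities in (2) are computed from the reduced sample in the same way, with $n$ and $\mathcal K_n$ unchanged.

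**Adding an observation.** A superscript $+$ denotes the value after adding an observation $z=(x,\delta)$, and $\nabla f=f^+-f$. For $z=Z_n$, these values are the ones used in (3) and (4). We write $P_Z$ for the law of $Z_1$.

Inserting $z$ moves the more distant neighbours outwards by one place, so

$$\nabla V_k=\sum_{i=1}^k\kappa_i\big[(\delta-\delta_i')1\{t<x<X_i\}-(\delta-\delta_{-i}')1\{X_{-i}<x\le t\}\big],\tag{16}$$

$$\nabla d_k(t)=\frac{n\nabla V_k}{n-N(t)+1}+O\Big(\frac{1+|V_k|}n\Big).\tag{17}$$

Since $|\kappa_i|\le C/k$,

$$|\nabla d_k(t)|\le C1\{x\in I_k(t)\}+Ck/n,\qquad|\nabla\bar\delta_k(t)|\le k^{-1}1\{x\in I_k(t)\}.\tag{18}$$

Define

$$A_k(t,s)=\frac nk\int\nabla d_k(t)\,\xi_s(z)\,dP_Z(z),\qquad J=1+\max_k\frac nk\int|I_k(t)|\,dW(t),$$

$$\zeta_k=|\hat v_k-v|+\int\Big|A_k(t,t)+\frac{\mu\sigma^2(t)}{(1-t)^2}\Big|dW(t)+\|A_k\|_{L^2(W\otimes W)}.$$

With $r_n=2/\log n$, put

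$$\tau_n(t)=r_n+\sup_{0<r\le r_n}\frac1r\int_{t-r}^{t+r}|p(x)-p(t)|dx,$$

$$\varepsilon_n=\|\tau_n\|+\{(W\otimes W)(|s-t|\le r_n)\}^{1/2}.$$

Since $W$ is absolutely continuous, Lebesgue's differentiation theorem and dominated convergence show that $\varepsilon_n\to0$ for every measurable $p$.

Finally, we write $X=O_*(y)$ if $\|X1_{\mathcal G}\|_r\le C(r)y$ for every $r\ge1$, uniformly in $k\in\mathcal K_n$, in $s,t\in[a,1-a]$ and in large $n$.

**Lemma 11** *Under (K.2) and (W.1),*

$$J=O_*(1),\qquad\zeta_k\le C\varepsilon_n+O_*(k^{-1/2}),\qquad E[Q_k1_{\mathcal G}]\le C(1+k\varepsilon_n^2).$$

*Under the conditions of Theorem 7, also $E[Q_k1_{\mathcal G}]\le C\{1+k(k/n)^{2\beta}\}$.*

**Proof.** Suppose that $|n|X_{\pm i}-t|-i|>y$ for some $i\le k$. Then some interval with endpoint $t$ and length at most $(k+y)/n$ has a count differing by at least $y$ from $n$ times its length. By (5),

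$$\max_{i\le k}\big|n|X_{\pm i}-t|-i\big|=O_*(\sqrt k).\tag{19}$$

Thus $n|I_k(t)|/k=2+O_*(k^{-1/2})$. Since $\sum_kk^{-1/2}\le C$, this gives $J=O_*(1)$.

The same argument shows that $\mathcal E=\{|X_{\pm k}-t|\le2k/n\}$ fails on $\mathcal G$ with probability at most $Ce^{-ck}$. By (18), $A_k(t,s)=O_*(1)$, and $V_k/k$ and $\bar\delta_k$ are bounded. The complement of $\mathcal E$ thus contributes $O_*(k^{-1/2})$ to each of them, and we may work on $\mathcal E$.

Write $X\approx X'$ if $|X-X'|\le C\tau_n(t)+O_*(k^{-1/2})$. For nonrandom $c_i$ with $|c_i|\le C/k$, we claim that

$$\sum_{i=1}^kc_i(\delta_{\pm i}'-p(t))\approx0.\tag{20}$$

By Hoeffding's inequality given the observed times, replacing $\delta_{\pm i}'$ by $p(X_{\pm i})$ costs $O_*(k^{-1/2})$. What remains is at most

$$\frac Ck\sum_{j<n}|p(T_j)-p(t)|1\{|T_j-t|\le2k/n\}.$$

This has mean at most $C\tau_n(t)$. By Bernstein's inequality it differs from its mean by $O_*(k^{-1/2})$, which proves (20).

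Consequently $V_k/k\approx0$ and $\bar\delta_k(t)\approx p(t)$. Minkowski's inequality then gives the first bound for $E[Q_k1_{\mathcal G}]$ and the required bound for $|\hat v_k-v|$.

Next suppose that $s=t$ or $|s-t|>r_n$. For $t<x<X_k$,

$$\xi_s(x,\delta)=\frac{1\{t<s\}(\delta-p(t))}{1-t}+m+O(r_n),$$

where $m=1\{t<s\}p(t)/(1-t)-\gamma(t\wedge s)$ is nonrandom and bounded. Multiply the first half of (16) by $(n/k)\xi_s$ and integrate with respect to $P_Z$. Replacing $p(x)$ by $p(t)$ in this integration costs at most $C\tau_n(t)$. Up to $\approx$, the result is

$$\sum_{i=1}^k\kappa_i\frac{n(X_i-t)}k\Big\{\frac{1\{t<s\}\sigma^2(t)}{1-t}+m(p(t)-\delta_i')\Big\}\approx\frac{\mu1\{t<s\}\sigma^2(t)}{1-t}.$$

Here we used (19), (20) and $\sum_{i=1}^k\kappa_ii/k=\mu+O(1/k)$. The second half of (16) gives the same expression, with $1\{t\le s\}$ and the opposite sign.

Since $n/(n-N(t)+1)=1/(1-t)+O_*(n^{-1/2})$, equation (17) yields

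$$A_k(t,s)\approx-\frac{\mu\sigma^2(t)}{(1-t)^2}1\{s=t\}.$$

For $0<|s-t|\le r_n$, equations (18) and (19) give $|A_k(t,s)|\le C+O_*(k^{-1/2})$. The bound for $\zeta_k$ follows by integration.

Under the conditions of Theorem 7, let $t$ be in the support of $W$. Let $\pi(y)$ be the Taylor polynomial of $p(t+y)$ at $y=0$, of the largest degree below $\beta$. Hoeffding's inequality and (19) give

$$V_k=\sum_{j=1}^k\psi_j\Big\{\pi\Big(\frac{j-1/2}n\Big)-\pi\Big(-\frac{j-1/2}n\Big)\Big\}+O(k(k/n)^\beta)+O_*(\sqrt k).$$

Only odd powers $i<\beta$ survive in the sum. For these, $\int_0^1x^i\psi(x)dx=(i+1)^{-1}\int_0^1x^{i+1}K(x)dx=0$. Since $\psi$ is Lipschitz, comparison with this integral shows that the sum is $O(1)$. The last assertion follows. ∎

The gain will be compared with the following random scale. On $\mathcal G$ put

$$\phi_k=\omega_k/Q_k,\qquad\Gamma=\sum_kk\phi_k\le n/\log n,$$

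and put $\Gamma=0$ off $\mathcal G$.

**Lemma 12** *For every $k\in\mathcal K_n$, we have $E\Gamma\ge kP(\mathcal G)^3/\{8(E[Q_k1_{\mathcal G}])^2\}$.*

**Proof.** Let $X=\sum_llQ_l^{-2}$, so that $\Gamma X=\sum_ll^2Q_l^{-3}$. The powers of two below $X/4$ contribute at most $X/2$ to $X$. By Hölder's inequality,

$$\frac X2\le\sum_{l\ge X/4}(l^2Q_l^{-3})^{2/3}l^{-1/3}\le(\Gamma X)^{2/3}(8/X)^{1/3}.$$

Hence $\Gamma\ge X/8\ge kQ_k^{-2}/8$ on $\mathcal G$. Now apply Jensen's inequality conditionally on $\mathcal G$. ∎

**Lemma 13** *Assume (K.2), (W.1) and (P.2). There is $\varepsilon_0>0$ such that, whenever $\varepsilon_n\le\varepsilon_0$,*

$$\min\{\mathcal D_n(\Lambda_n^*),\mathcal D_n(F_n^*)\}\ge c\,E\Gamma-C.$$

**Proof.** Since $\varepsilon_n\ge r_n$, a small $\varepsilon_0$ also forces $n$ to be large. Let $D=\Lambda_n^*-\Lambda_n^{NA}$. Let $\varrho(t)$ be either $1$ or $(1-F(t))^2$, so that $(1-t)^2\le\varrho(t)\le1$. We first bound

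$$\mathcal R=n^2E\int\varrho(t)\{D(t)^2+2D(t)\bar\xi_t\}dW(t).$$

By symmetry, $ED(t)\bar\xi_t=ED(t)\xi_t(Z_n)$. Since $\xi_t(Z_n)$ is centred and independent of the reduced sample, we may subtract from $D(t)$ any function of that sample. Therefore

$$\mathcal R\le E[(\mathrm I+2\,\mathrm{II})1_{\mathcal G}]+C,$$

where

$$\mathrm I=\int\Big\|\sum_k\theta_k^+d_k^+\Big\|^2dP_Z,\qquad\mathrm{II}=n\sum_k\iint\varrho(s)\nabla(\theta_kd_k(s))\,\xi_s\,dP_Z\,dW(s).$$

*Sensitivity of the weights.* Put

$$f_k=\frac{\|\nabla d_k\|^2}k,\qquad y_k=\frac{2\langle d_k,\nabla d_k\rangle}{kQ_k},\qquad u_k=f_k+\sum_l\omega_lf_l+|\nabla\hat v_k|.$$

By (18),

$$u_k\le C,\qquad n\int u_k\,dP_Z\le CJ.\tag{21}$$

We have $Q_k^+/Q_k=1+y_k+f_k/Q_k$ and $y_k^2\le4f_k$. This ratio is bounded above and away from zero, because $|\sqrt{Q_k^+}-\sqrt{Q_k}|\le\sqrt{f_k}$ and $Q_k,Q_k^+\ge1$. Also,

$$\frac{\phi_k^+}{\phi_k}=\frac{(Q_k^+/Q_k)^{-3}}{\sum_l\omega_l(Q_l^+/Q_l)^{-2}}\le C.$$

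Taylor's formula and Jensen's inequality now give

$$\nabla\theta_k=\theta_k\Big(2\sum_l\omega_ly_l-3y_k\Big)+O(\phi_ku_k),\qquad|\nabla\theta_k|\le C\phi_k\sqrt{u_k}.\tag{22}$$

*The term* I. By convexity and $\|d_k^+\|^2\le kQ_k^+$, the integrand is at most $\mu\sum_kk\hat v_k^+\theta_k^+\le C\Gamma$. By (21), (22) and $\Gamma\le n$,

$$\mathrm I\le\mu^2\sum_kk\phi_k\hat v_k^2+C\Gamma\sqrt{J/n}\le\mu^2\sum_kk\phi_k\hat v_k^2+CJ\sqrt\Gamma.\tag{23}$$

*The term* II. Split $\nabla(\theta_kd_k)=\theta_k\nabla d_k+d_k\nabla\theta_k+\nabla\theta_k\nabla d_k$. Since $\varrho(t)\ge(1-t)^2$, the first part contributes

$$\sum_kk\theta_k\int\varrho(t)A_k(t,t)dW(t)\le\mu\sum_kk\phi_k\hat v_k(-\mu v+\zeta_k).\tag{24}$$

For the linear terms of (22), the definition of $A_l$ and the Cauchy-Schwarz inequality give

$$n\Big|\iint\varrho(s)d_k(s)y_l\,\xi_s\,dP_Z\,dW(s)\Big|\le\frac{2\|d_k\|\|d_l\|\zeta_l}{Q_l}\le2\sqrt{kQ_k}\sqrt{l/Q_l}\,\zeta_l.$$

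Put $\Xi=\sum_kk\phi_k\zeta_k^2$. Since the $\omega_k$ sum to one,

$$\sum_k\phi_k\sqrt{kQ_k}\le\sqrt\Gamma,\qquad\sum_l\omega_l\sqrt{l/Q_l}\,\zeta_l\le\sqrt\Xi,\qquad\sum_kk\phi_k\zeta_k\le\sqrt{\Gamma\Xi}.$$

So the linear terms contribute at most $C\sqrt{\Gamma\Xi}$.

The remainder in $d_k\nabla\theta_k$ and the product $\nabla\theta_k\nabla d_k$ both have $L^2(W)$ norm at most $C\phi_k\sqrt{kQ_k}\,u_k$. By (21), they contribute at most $CJ\sqrt\Gamma$.

*Combining the terms.* As $\hat v_k^2-2v\hat v_k\le-v^2+\zeta_k$, equations (23) and (24) and the last two estimates yield

$$\mathrm I+2\,\mathrm{II}\le-\mu^2v^2\Gamma+C\sqrt\Gamma(\sqrt\Xi+J)\le-\tfrac34\mu^2v^2\Gamma+C(\Xi+J^2).$$

By Lemma 11, $\zeta_k\le C\varepsilon_n+\eta_k$ with $E[\eta_k^41_{\mathcal G}]\le Ck^{-2}$. For any $\epsilon>0$ we have $\eta_k^2\le\epsilon+\eta_k^4/\epsilon$. Since $\phi_k\le1$ and $\sum_k1/k\le2$,

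$$E[\Xi1_{\mathcal G}]\le C(\varepsilon_n^2+\epsilon)E\Gamma+C/\epsilon.$$

Taking $\epsilon$ and $\varepsilon_0$ small, we conclude that

$$\mathcal R\le-\tfrac12\mu^2v^2E\Gamma+C.\tag{25}$$

*Passing to the risks.* The bound on the integrand of I gives $n^2E\|D\|^2\le CE\Gamma+C$. By Lemma 10(ii), with $\varrho=1$,

$$\mathcal D_n(\Lambda_n^*)\ge-\mathcal R-C\sqrt{E\Gamma}-C.$$

With (25), this proves the assertion for $\Lambda_n^*$.

For $F_n^*$, note that on $\mathcal G$

$$\sup_{t\le1-a}|D(t)|\le C\Gamma/n\le C/\log n.$$

On $\mathcal G$ and for $t\le1-a$, the product in (4) equals $(1-F_n^{KM}(t))e^{-\tilde D(t)}$. The jump of $\tilde D$ at $T_{(i)}$ is that of $D$ multiplied by $-\log(1-a_i)/a_i$. These multipliers increase with $i$ and are $1+O(1/n)$. Summation by parts therefore gives $|\tilde D(t)-D(t)|\le C\Gamma/n^2$.

The truncation in (4) cannot increase the error. Replacing $\tilde D$ by $D$ changes $n^2$ times the MSE of the untruncated estimator by at most

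$$CE\big[\Gamma\{|F_n^{KM}(t)-F(t)|+1/\log n\}\big]\le C\sqrt{E\Gamma}+CE\Gamma/\log n,$$

where we used $E\Gamma^2\le nE\Gamma$. Lemma 10(iii), applied to $D(t)1_{\mathcal G}$, now gives

$$\mathcal D_n(F_n^*)\ge-\mathcal R-C\sqrt{E\Gamma}-CE\Gamma/\log n-C,$$

with $\varrho=(1-F)^2$. A second use of (25) ends the proof. ∎

### 5.4 Proofs of the results of Sections 3 and 4

**Proof of Theorem 5.** Let $k_n$ be the largest element of $\mathcal K_n$ not exceeding $\varepsilon_n^{-2}$. Then $k_n\to\infty$, and $E[Q_{k_n}1_{\mathcal G}]\le C$ by Lemma 11. Lemma 12 gives $E\Gamma\ge ck_n$, and Lemma 13 gives the result. ∎

**Proof of Theorem 7.** Throughout $\mathcal P(\beta,L)$ we may take $a=1/L$. Moreover, $\tau_n\le Cr_n^{\beta\wedge1}$ on the support of $W$, and $(W\otimes W)(|s-t|\le r_n)\le2Lr_n$. Thus $\varepsilon_n\to0$ uniformly over the class.

Choose $k\in\mathcal K_n$ within a factor of two of $n^{2\beta/(2\beta+1)}$. The last part of Lemma 11 gives $E[Q_k1_{\mathcal G}]\le C$. By Lemmas 12 and 13, both gains are at least $ck-C$. ∎

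**Proof of Theorem 8.** We use a van Trees argument in which the direction depends on the parameter, as in Gill and Levit (1995). Bayes bounds for the second order risk of a distribution function go back to Golubev and Levit (1996). We return to the original time scale.

*The submodel.* Take a compactly supported orthonormal wavelet basis $(e_i)$ of $L^2(\mathbb R)$ with more than $\beta$ continuous derivatives (Daubechies (1988)). Let $j(i)\ge0$ be the level of $e_i$, with the scaling functions at level $0$. Choose $j_n\ge0$ with $2^{j_n}$ within a factor of two of $n^{1/(2\beta+1)}$. Retain the finitely many $e_i$ with $j(i)\le j_n$ whose support meets $[0,t_2]$.

Let $G$ be standard exponential, and let $F$ have hazard rate $\lambda=\exp(\sum_i\vartheta_ie_i)$. The parameters $\vartheta_i$ are independent, with prior densities

$$g_i(x)\propto(1-x^2/s_i^2)_+^4,\qquad s_i=2^{-j(i)/2-(j(i)+j_n)\beta/2}.$$

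Level $j$ of $\log\lambda$ has $\beta$-Hölder norm at most $C2^{(j-j_n)\beta/2}$. So $\log\lambda$ has uniformly bounded Hölder norm. Since $p=\lambda/(1+\lambda)$ and $h=(1+\lambda)S$, the whole submodel lies in $\mathcal P(\beta,L)$ for all $L\ge L_0$, for some $L_0$. Below, $E$ includes integration over the prior.

*The direction.* Fix $t\in[t_1,t_2]$. For the target $\tau=\Lambda_F(t)$ put $u=1_{[0,t]}/S$. For the target $\tau=F(t)$ put $u=(1-F(t))1_{[0,t]}/S$. In both cases, with $\partial_i=\partial/\partial\vartheta_i$,

$$\partial_i\tau=\int e_iuS\,d\Lambda_F.$$

By Lemma 10(i), the classical estimator of $\tau$ has MSE equal to $n^{-1}\int u^2S\,d\Lambda_F+O(n^{-2})$.

Let $c_i=\int ue_i$. The function $u$ is uniformly Lipschitz apart from jumps at $0$ and $t$. At level $j$, a bounded number of coefficients are therefore $O(2^{-j/2})$, and the other $O(2^j)$ nonzero coefficients are $O(2^{-3j/2})$. Hence, at every level,

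$$\sum_{j(i)=j}\sup_\vartheta c_i^2\le C2^{-j}.\tag{26}$$

With $\tilde u=\sum c_ie_i$, summed over the retained indices, it follows that $\int(\tilde u-u)^2\le C2^{-j_n}$.

Also, $\partial_iu(s)=\int\Phi(s,x)e_i(x)dx$ for a uniformly bounded function $\Phi$ supported in $[0,t]^2$. Bessel's inequality gives

$$\sum_{i,i'}(\partial_ic_{i'})^2\le C.\tag{27}$$

*The Bayes bound.* The score for $\vartheta_i$ is $\int e_i\,dM$, with $M$ as in the proof of Lemma 10. Put

$$\Theta=\int\tilde u\,dM+\Theta_0,\qquad\Theta_0=\sum_i\frac{\partial_i(c_ig_i)}{g_i}.$$

Let $\tilde\tau$ be any estimator with finite Bayes risk. Integration by parts in $\vartheta$ and the martingale isometry give

$$E(\tilde\tau-\tau)\Theta=E\int\tilde uuS\,d\Lambda_F,\qquad E\Theta^2=nE\int\tilde u^2S\,d\Lambda_F+E\Theta_0^2.$$

Two more integrations by parts, whose boundary terms vanish by the choice of $g_i$, give

$$E\Theta_0^2=E\sum_ic_i^2(-\log g_i)''(\vartheta_i)+E\sum_{i,i'}\partial_ic_{i'}\,\partial_{i'}c_i.$$

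The variable $(-\log g_i)''(\vartheta_i)$ is positive, with mean $Cs_i^{-2}$. By (26) and (27),

$$E\Theta_0^2\le C\sum_{j\le j_n}2^{(j+j_n)\beta}+C\le C2^{2\beta j_n}.$$

Expanding $E(\tilde\tau-\tau-\Theta/n)^2\ge0$, we obtain

$$E(\tilde\tau-\tau)^2\ge\frac1nE\int u^2S\,d\Lambda_F-\frac1nE\int(\tilde u-u)^2S\,d\Lambda_F-\frac{C2^{2\beta j_n}}{n^2}.$$

Now integrate over $t$ with respect to $W$. The prior mean of $\mathcal D_n$ is at most

$$C(1+n2^{-j_n}+2^{2\beta j_n})\le Cn^{2\beta/(2\beta+1)}.$$

The infimum over $\mathcal P(\beta,L)$ does not exceed this mean. ∎
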